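# Uniformly causal instruments for two-way fixed effects regressions in staggered DID-IV designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In staggered instrumented difference-in-differences (DID-IV) designs, the two-way fixed effects instrumental variable (TWFEIV) regression uses already exposed units as controls and can weight complier effects negatively. We show that this depends on how the instrument is coded. Dividing the exposure dummy by the unit's number of unexposed periods removes every bad comparison. The same regression then estimates a local average treatment effect, whatever the cohort shares and the dynamics of either stage. We characterize all codings that are causal at every vector of cohort shares. No function of exposure length alone qualifies. Under homogeneous gradual take-up, such a function works exactly when $T\le 8a+2$, where $a$ of the $T$ periods precede the rollout. We also solve the problem with unit-specific linear trends. There, equal weighting of dates is possible exactly when $T\le 6a+3$, and the largest attainable weight on dates from $x$ onward is of order $(a/x)^{\theta}$, with $\theta=1.1605\ldots$.

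## 1 Introduction

A policy that reaches different units at different dates is often used as an instrument for a treatment. The usual implementation is the TWFEIV regression

$$Y_{i,t}=\mu_i+\lambda_t+\beta D_{i,t}+\varepsilon_{i,t},\qquad D_{i,t}=\mu_i'+\lambda_t'+\rho H_{i,t}+\eta_{i,t}.\tag{1}$$

Miyaji (2024a) analyzes (1) when $H_{i,t}$ is the exposure dummy $Z_{i,t}=\mathbf 1\{t\ge E_i\}$, where $E_i$ is the first exposure date. The estimator then averages two-by-two Wald-DID estimators. Some of these, the Exposed/Exposed Shift comparisons, use an exposed cohort as the control. They can produce negative weights when the instrument's effects change over time.

The dummy, however, is only one way to turn a policy date into an instrument. In Miyaji's own application, the original study (Miller and Segal, 2019) uses years of exposure, and the dummy is substituted so that the decomposition applies. The identifying assumptions concern $E_i$ and do not favor either choice. We therefore ask: **which codings of the instrument make regression (1) causal?** We require a coding to work for all cohort shares, so that the guarantee does not depend on how cohorts are weighted or sampled.

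First, we show that there is a simple one, the *harmonic instrument*

$$H^*_{i,t}=\frac{Z_{i,t}}{E_i-1}.\tag{2}$$

With (2), every Exposed/Exposed Shift comparison has weight exactly zero in the sample. The estimand is the average effect among the compliers at a randomly drawn date. No stability or homogeneity of effects is needed. Each unit only has to be observed at least once before exposure.

Second, we find all such codings. Up to sign and time effects, they form a cone indexed by one nonnegative number per date. Each gives the same weight to all compliers at a given date.

Third, we study codings that depend only on exposure length, which include both of those used in the application. None is causal at all cohort shares. If cohorts share a common process of gradual take-up, one can succeed, but only if about one eighth of the panel precedes the rollout. We give the exact threshold.

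Finally, we add unit-specific linear trends. The answer is again a cone with one inequality per date, but a weight on a late date now forces weight onto early dates. We determine the largest weight that late dates can receive. It decays with exponent $\theta$, where $\theta(\theta-1)3^{\theta+1}=2$.

Section 2 gives the decomposition, and Section 3 states the design. Section 4 contains the characterization and the exposure-length results. Section 5 gives extensions, Section 6 an illustration, and Section 7 the results on weights and trends. Section 8 concludes. Proofs are in the Appendix.

### 1.1 Related literature

Our framework comes from the DID-IV literature (de Chaisemartin, 2010; Hudson et al., 2017; Miyaji, 2024a,b). The closest paper is Miyaji (2024a), which extends the decomposition of Goodman-Bacon (2021). Our Theorem 1 uses the same pairwise argument. The weight formula in our Lemma 1 adapts those of de Chaisemartin and D'Haultfœuille (2020) and Miyaji (2024a) to a general instrument. Our causality criterion is in the spirit of Blandhol et al. (2022).

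Estimators with nonnegative weights already exist. Miyaji (2024b) and Raaschou-Pedersen (2026) estimate cohort-by-date complier effects and aggregate them, building on Callaway and Sant'Anna (2021) and Sun and Abraham (2021). In ordinary DID, one can also impute untreated outcomes (Borusyak et al., 2024; Gardner et al., 2024) or restrict the controls (Dube et al., 2023). These methods replace the static regression. We keep its sample, regressors and fixed effects, and change only the instrument. The harmonic estimator turns out to be a particular ratio of imputation estimators. To our knowledge, instrument (2), the characterizations and the thresholds are new.

The idea of transforming an instrument to obtain nonnegative weights is familiar in cross sections (Imbens and Angrist, 1994; Słoczyński, 2020), where the transformation depends on the first stage. In panels, Arkhangelsky et al. (2021) reweight units using an assignment model, and Borusyak and Hull (2024) obtain convex weights from design-based assumptions. Our codings use neither a first-stage estimate nor an assignment model. Negative weights on long exposures under the dummy coding are known (Kenny et al., 2022; Borusyak et al., 2024), as is the tendency of unit trends to absorb dynamic effects (Wolfers, 2006).

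## 2 Decomposition with a recoded instrument

### 2.1 Set up

We observe $N$ i.i.d. units in periods $1,\dots,T$. Outcomes are integrable and the treatment is binary. We write $E_i=T+1$ for a never exposed unit.

**Assumption 1 (Staggered exposure).** $Z_{i,t}=\mathbf 1\{t\ge E_i\}$, where $E_i$ takes values in a set $\mathcal E\subseteq\{2,\dots,T+1\}$ with at least two elements.

Cohort $e$ has $p_e=e-1\ge1$ unexposed periods, population share $n_e$ and sample share $\hat n_e$. A *coding* is a function $h(e,t)$ that is zero for $t<e$. It defines the instrument $H_{i,t}=h(E_i,t)$.

Let $h_e=h(e,\cdot)\in\mathbb R^T$, and let $M$ be the projection that removes the mean over time. Define

$$u_e=Mh_e,\qquad r_e=u_e-\sum_l n_lu_l.\tag{3}$$

Thus $r_e(t)$ is the population residual of the instrument on the fixed effects. The sample residual $\tilde H_{i,t}$ is obtained by using $\hat n$ in place of $n$. By the Frisch–Waugh–Lovell theorem, the estimator in (1) is

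$$\hat\beta_h=\frac{\hat C^{Y}}{\hat C^{D}},\qquad \hat C^{R}=\frac1N\sum_{i,t}\tilde H_{i,t}R_{i,t}.$$

### 2.2 Decomposing the estimator

For cohorts $k<l$, let $PRE=[1,k)$, $MID=[k,l)$ and $POST=[l,T]$. Write $\bar R_e^W$ for the sample mean of $R$ in cohort $e$ and window $W$. Define

$$\hat R^k_{kl}=(\bar R_k^{MID}-\bar R_k^{PRE})-(\bar R_l^{MID}-\bar R_l^{PRE}),$$

$$\hat R^l_{kl}=(\bar R_l^{POST}-\bar R_l^{MID})-(\bar R_k^{POST}-\bar R_k^{MID}).$$

The first DID has a never exposed or not yet exposed control. The second is the Exposed/Exposed Shift comparison, and it is omitted when $l=T+1$.

**Theorem 1 (Decomposition).** Let $h(e,t)=c_e\mathbf 1\{t\ge e\}$. For $R=Y,D$,

$$\hat C^R=\sum_{k<l}\hat n_k\hat n_l\big(w^k_{kl}\hat R^k_{kl}+w^l_{kl}\hat R^l_{kl}\big),$$

where

$$w^k_{kl}=\frac{p_k}{T}\big[c_k(T-p_k)-c_l(T-p_l)\big],\qquad w^l_{kl}=\frac{T-p_l}{T}\,(c_lp_l-c_kp_k).$$

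All Shift weights $w^l_{kl}$ vanish if and only if $c_ep_e$ is constant across exposed cohorts. For the harmonic instrument,

$$\hat\beta^*=\frac{\sum_{k<l}\hat n_k\hat n_l(1-p_k/p_l)\,\hat Y^k_{kl}}{\sum_{k<l}\hat n_k\hat n_l(1-p_k/p_l)\,\hat D^k_{kl}}.$$

*Proof.* See Appendix A.

Setting $c_e=1$ recovers the decomposition of Miyaji (2024a).

For an example, take $T=3$ and cohorts $2$ and $3$. Their dummies differ by $(0,1,0)$, which demeans to $(-\frac13,\frac23,-\frac13)$. The last entry is the source of the bad comparison. Their harmonic instruments differ by $(0,1,\frac12)$, which demeans to $(-\frac12,\frac12,0)$. Theorem 1 says that one rescaling produces this zero for all pairs at once.

## 3 Staggered DID-IV designs

### 3.1 Target parameter and identifying assumptions

Let $D^e_{i,t}$ be the potential treatment under first exposure at $e$, and let $D^\infty_{i,t}=D^{T+1}_{i,t}$. We use the identifying assumptions of Miyaji (2024a).

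**Assumption 2 (Exclusion and no carryover).** Potential outcomes depend only on the current treatment, and $Y_{i,t}=Y_{i,t}(D_{i,t})$.

**Assumption 3 (Monotonicity).** $D^e_{i,t}\ge D^\infty_{i,t}$ for $t\ge e$.

**Assumption 4 (No anticipation).** $D^e_{i,t}=D^\infty_{i,t}$ for $t<e$.

**Assumption 5 (Parallel trends).** Both $E[D^\infty_{i,t}\mid E_i=e]$ and $E[Y_{i,t}(D^\infty_{i,t})\mid E_i=e]$ are sums of a cohort term and a date term.

For $t\ge e$, the complier share and the cohort specific local average treatment effect on the treated (CLATT) are

$$\pi_{e,t}=\Pr(D^e_{i,t}>D^\infty_{i,t}\mid E_i=e),$$

$$\tau_{e,t}=E[Y_{i,t}(1)-Y_{i,t}(0)\mid E_i=e,\ D^e_{i,t}>D^\infty_{i,t}].$$

### 3.2 Uniformly causal codings

Let $\beta_h$ be the probability limit of $\hat\beta_h$ for fixed $T$. It is defined when the limit of $\hat C^D$, which we call the first stage, is nonzero.

**Definition.** A coding is *causal at $n$* if $\beta_h$ lies between the smallest and largest CLATT for every distribution that has shares $n$, satisfies Assumptions 1–5, and has a nonzero first stage. It is *uniformly causal on $\mathcal E$* if it is causal at every probability vector $n$ on $\mathcal E$.

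**Lemma 1.** Under Assumptions 1–5,

$$\beta_h=\frac{\sum_e\sum_{t\ge e}n_er_e(t)\pi_{e,t}\tau_{e,t}}{\sum_e\sum_{t\ge e}n_er_e(t)\pi_{e,t}}.\tag{4}$$

A coding is causal at $n$ if and only if the numbers $r_e(t)$ with $n_e>0$ and $t\ge e$ are all nonnegative or all nonpositive.

*Proof.* See Appendix B.

Strictly opposite signs persist under small changes in $n$. Uniform causality is therefore the same as causality under every strictly positive reweighting of the cohorts.

Always exposed units have to be excluded. If $1\in\mathcal E$, the sign condition for cohorts $1$ and $l$ forces the mean-zero vector $u_1-u_l$ to have one sign. It is then zero for every $l$, so the fixed effects absorb the instrument.

## 4 Causal interpretation of the recoded estimand

### 4.1 The harmonic instrument

Draw a unit at random, and then draw one of its unexposed dates uniformly. The resulting date has distribution

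$$\omega^*_t=\sum_{l>t}\frac{n_l}{p_l}.$$

**Theorem 2.** Suppose Assumptions 1–5 hold. The harmonic instrument has $r_e(t)=\omega_t^*$ for all $t\ge e$, so it is uniformly causal on every $\mathcal E$. Its first stage is nonnegative. It is positive exactly when there are compliers at a date at which some cohort is still unexposed. In that case

$$\beta^*=E\big[Y_{i,U}(1)-Y_{i,U}(0)\ \big|\ D_{i,U}>D^\infty_{i,U}\big],$$

where the date $U$ has distribution $\omega^*$ and is independent of unit $i$.

*Proof.* See Appendix B.

The instrument is a fixed function of the unit's own exposure date. Hence $\hat\beta^*$ is an ordinary just-identified IV estimator, with no estimated first step.

It also has an imputation form. Let $\hat Y_{i,t}$ and $\hat D_{i,t}$ be predictions from unit and date effects fitted by least squares on the unexposed observations. Let $\hat\omega^*$ be the sample version of $\omega^*$. Appendix B shows that

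$$\hat\beta^*=\frac{\sum_{i,t}\hat\omega^*_tZ_{i,t}(Y_{i,t}-\hat Y_{i,t})}{\sum_{i,t}\hat\omega^*_tZ_{i,t}(D_{i,t}-\hat D_{i,t})}.\tag{5}$$

So regression (1) carries out the procedure of Borusyak et al. (2024) in both stages, although it fits its fixed effects on all observations.

### 4.2 All uniformly causal codings

Let $\underline e=\min\mathcal E$ and $\bar e=\max\mathcal E$. Replacing $h(e,t)$ by $h(e,t)-h(\bar e,t)$ gives another coding with the same residuals. We therefore normalize $h(\bar e,\cdot)=0$. This is automatic when $\mathcal E$ contains the never exposed cohort.

**Theorem 3 (Characterization).** A normalized coding is uniformly causal on $\mathcal E$ if and only if, up to sign,

$$h(e,t)=\mathbf 1\{t\ge e\}\Big(m_t+\frac1{p_e}\sum_{j\ge e}m_j\Big)\tag{6}$$

for a nonnegative vector $m$ supported on $\{\underline e,\dots,\bar e-1\}$. For this coding and all $t\ge e$,

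$$r_e(t)=\omega_t:=\sum_{l>t}n_l\Big(m_t+\frac1{p_l}\sum_{j\ge l}m_j\Big).$$

*Proof.* See Appendix B.

The researcher can choose which dates to emphasize but cannot favor one cohort's compliers over another's at the same date. A constant $m$ gives the normalized harmonic instrument.

### 4.3 Codings by exposure length

An *exposure-length coding* has $h(e,t)=g(t-e)$, with $g(x)=0$ for $x<0$. For $x\ge 0$, the dummy is $g(x)=1$ and years of exposure is $g(x)=x+1$. We allow exposure at any date after the first $a$ periods:

$$\mathcal E_a=\{a+1,\dots,T+1\},\qquad 1\le a<T.$$

The longest possible lag is $J=T-a-1$.

Such codings are most natural when the response also depends only on exposure length, as in the following restriction.

**Assumption 6 (Homogeneous gradual take-up).** There are $\alpha_0,\dots,\alpha_J\ge0$ and $\delta_0,\dots,\delta_J$ such that

$$\pi_{e,t}=\sum_{j\le t-e}\alpha_j,\qquad \pi_{e,t}\tau_{e,t}=\sum_{j\le t-e}\alpha_j\delta_j.$$

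This holds if, in every cohort, a share $\alpha_j$ become compliers after a delay of $j$ periods, remain compliers, and have a constant mean effect $\delta_j$. We call a coding *uniformly causal under gradual take-up* if $\beta_h\in[\min_j\delta_j,\max_j\delta_j]$ for all shares on $\mathcal E_a$, whenever Assumptions 1–6 hold and the first stage is nonzero.

**Theorem 4.**

(i) If $T\ge a+3$, no nonzero exposure-length coding is uniformly causal on $\mathcal E_a$.

(ii) A nonzero exposure-length coding that is uniformly causal under gradual take-up exists if and only if

$$T\le 8a+2.$$

In that case one such coding is $g(x)=x+1+a$ for $x\ge0$.

*Proof.* See Appendix B.

The two familiar codings fail in opposite ways. The dummy can weight slow compliers negatively whenever $J\ge1$. Years of exposure can weight immediate compliers negatively, for instance whenever $T>4a+2$. The coding in (ii) is years of exposure plus $a$ times the dummy. If this combination fails, so does every other function of exposure length. When it works, it can also use dates at which all cohorts are exposed, which Theorem 3 rules out under unrestricted effects.

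## 5 Extensions

#### Non-binary, ordered treatment

Formula (4) continues to hold with $\pi_{e,t}=E[D^e_{i,t}-D^\infty_{i,t}\mid E_i=e]$ and with $\tau_{e,t}$ the cohort specific average causal response (Angrist and Imbens, 1995; Miyaji, 2024a, Appendix C). The residuals are unchanged, so the same codings give nonnegative weights.

#### Instruments that switch on and off

**Proposition 1.** In a balanced panel, let $Z_{i,t}$ be any binary array in which every unit has $p_i=\sum_t(1-Z_{i,t})\ge1$. If $H_{i,t}=Z_{i,t}/p_i$, then every exposed observation has

$$\tilde H_{i,t}=\frac1N\sum_j\frac{1-Z_{j,t}}{p_j}\ge0.$$

*Proof.* See Appendix C.

The causal interpretation carries over if cohorts are defined by instrument paths and $D_{i,t}=D^\infty_{i,t}$ whenever $Z_{i,t}=0$.

The case $D=Z$ is ordinary DID. Consider any binary treatment without carryover, in a balanced panel with no always treated unit. Instrumenting $D_{i,t}$ by $D_{i,t}/p_i$ removes the negative weights of de Chaisemartin and D'Haultfœuille (2020).

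#### Panels with attrition

**Proposition 2.** Let exposure be staggered, and let unit $i$ be observed in periods $1,\dots,T_i$. Let $q_t$ be the unexposed share among units observed at $t$. If $q_t$ is nonincreasing, the residual of instrument (2) on unit and date effects is at least $q_t/T_i$ at every exposed observation.

*Proof.* See Appendix C.

The estimand is then a convex combination of complier effects, provided Assumptions 2–5 hold with cohorts defined by $(E_i,T_i)$.

## 6 Application

We illustrate the weights with the affirmative action plans studied by Miller and Segal (2019). We use only the cohort counts in Table 1 of Miyaji (2024a), and we do not re-estimate the treatment effect.

The panel covers 1977–1991, so $T=15$. Because the instrument is lagged, we date exposure from the year after a plan starts. Six counties are then exposed throughout, and we drop them. The other 193 counties contribute 313 exposed county-years.

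| Unexposed periods | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 | 12 | 14 | 15 |
|---|---|---|---|---|---|---|---|---|---|---|---|---|---|---|
| Counties | 3 | 3 | 4 | 3 | 5 | 4 | 3 | 2 | 1 | 1 | 3 | 1 | 1 | 159 |

By (4), a complier's weight is proportional to the residual (3). For the unweighted regression without covariates, the residuals on exposed county-years are as follows.

| Coding | Smallest | Largest | County-years with a negative residual |
|---|---|---|---|
| Years of exposure | −5.40 | 6.00 | 109 |
| Dummy | −0.001 | 0.865 | 3 |
| Harmonic | 0.055 | 0.089 | 0 |

The large never exposed group nearly eliminates negative weights under the dummy, but some compliers receive almost no weight. Under the harmonic instrument, all complier weights are within a factor of 1.62 of one another.

There is a cost in precision when the dummy is correctly specified. The harmonic and dummy residuals have correlation 0.78. With constant effects in both stages and spherical errors, the harmonic standard error is therefore about 29% larger.

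## 7 Alternative specifications

### 7.1 Weighted and stratified regressions

Time-invariant unit weights only replace $n$ by the weighted cohort shares. Theorems 2 and 3 therefore apply to weighted regressions with the same instrument, provided the assumptions hold in the weighted population.

If date effects are interacted with time-invariant strata, (3) is computed within each stratum. The codings in (6) have nonnegative exposed residuals in every stratum, so the pooled weights are nonnegative too.

### 7.2 Regression with unit-specific linear trends

Now add a unit-specific coefficient on $t$ to both equations in (1). The matrix $M$ in (3) becomes the projection that removes $1$ and $t$. Lemma 1 is unchanged, and Assumption 5 may be relaxed to allow cohort-specific linear trends. We use $\mathcal E_a$ with $a\ge2$.

When a line is fitted to periods $1,\dots,p$, the weight of observation $t$ in the prediction for date $j$ is

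$$K_p(t,j)=\frac1p+\frac{3(2t-p-1)(2j-p-1)}{p(p^2-1)}.$$

For $t,j>a$, define

$$B_{tj}=\frac{2\,(j-3t+1)_+}{(3t-1)(3t-2)},\qquad S_j=1+\sum_{t>a}S_tB_{tj}.\tag{7}$$

Since $B_{tj}=0$ unless $j\ge3t$, this determines $S_j$ recursively.

**Theorem 5 (Unit-specific trends).**

(i) A coding is uniformly causal on $\mathcal E_a$ if and only if, up to sign,

$$h(e,t)=\mathbf 1\{t\ge e\}\Big(m_t+\sum_{j\ge e}K_{p_e}(t,j)m_j\Big),$$

where $m_{a+1},\dots,m_T$ satisfy

$$m_t\ge\sum_jB_{tj}m_j\qquad(a<t\le T).\tag{8}$$

For this coding, all exposed cohorts have the same residual $\omega_t\ge0$ at date $t$. If only cohorts $a+1$ and $T+1$ are present, $\omega_t=n_{T+1}m_t$.

(ii) A positive constant $m$ satisfies (8) if and only if $T\le6a+3$. With $p=E_i-1$, the corresponding instrument is proportional to

$$\frac{Z_{i,t}}{p}\Big[1+\frac{3(T-p)(2t-p-1)}{p^2-1}\Big].\tag{9}$$

(iii) For $a<x\le T$, over all uniformly causal codings and shares with a nonzero denominator,

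$$\max\ \frac{\sum_{t\ge x}\omega_t}{\sum_{t>a}\omega_t}=\frac1{S_x}.$$

Let $\theta=1.1605\ldots$ be the root in $(1,2)$ of $\theta(\theta-1)3^{\theta+1}=2$. There are absolute constants $0<c<C$ such that

$$c\,(a/x)^\theta\le 1/S_x\le C\,(a/x)^\theta.$$

*Proof.* See Appendix D.

Extrapolating a line puts negative weight on its earliest observations. A late cohort's trend thus creates negative weights at early dates, and (8) gives the exact amount of direct weight needed to offset them.

There are three regimes. If $T\le3a+2$, every $m\ge0$ is allowed, as without trends. Up to $T=6a+3$, constant $m$ is still allowed. In longer panels, uniform causality forces weight toward early dates.

In the application, dropping the three earliest remaining counties gives $a=2$ and $T=15$. Both (9) and the coding of Theorem 4(ii) are then available for their respective specifications.

## 8 Conclusion

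The bad comparisons in TWFEIV regressions can be removed by recoding the instrument. Dividing the exposure dummy by the number of unexposed periods does so for every rollout without always exposed units, and Theorem 3 lists all the alternatives. Codings by exposure length need both homogeneity and a sufficiently long initial period. Unit-specific trends can be accommodated, at the cost of discounting late dates in long panels. Our results do not cover arbitrary time-varying covariates or arbitrary patterns of missing data.

## Appendix A. Proof of the theorem in Section 2

For any vectors $R_e\in\mathbb R^T$, writing $r_e=\sum_ln_l(u_e-u_l)$ gives

$$\sum_en_e\langle r_e,R_e\rangle=\sum_{k<l}n_kn_l\langle u_k-u_l,R_k-R_l\rangle.\tag{10}$$

Apply this with sample shares and with $R_e$ the vector of cohort means. The left side is $\hat C^R$.

For $h(e,t)=c_e\mathbf 1\{t\ge e\}$, the vector $u_e$ equals $-c_e(T-p_e)/T$ before $e$ and $c_ep_e/T$ from $e$ on. Hence $u_k-u_l$ is constant on each of the three windows. Its sum over $PRE$ is $-w^k_{kl}$, and its sum over $POST$ is $-w^l_{kl}$. Its total is zero, so its sum over $MID$ is $w^k_{kl}+w^l_{kl}$. Therefore

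$$\langle u_k-u_l,R_k-R_l\rangle=w^k_{kl}\hat R^k_{kl}+w^l_{kl}\hat R^l_{kl}.$$

For $l\le T$, $w^l_{kl}=0$ exactly when $c_lp_l=c_kp_k$. Substituting $c_e=1/p_e$ gives $w^k_{kl}=1-p_k/p_l$. ∎

## Appendix B. Proofs for Sections 3 and 4

### B.1 Proof of Lemma 1

By Assumption 2,

$$Y_{i,t}=Y_{i,t}(D^\infty_{i,t})+(D_{i,t}-D^\infty_{i,t})\big(Y_{i,t}(1)-Y_{i,t}(0)\big).$$

By Assumptions 3–5, the cohort means of $D$ and $Y$ are additive in cohort and date, apart from the terms $\mathbf 1\{t\ge e\}\pi_{e,t}$ and $\mathbf 1\{t\ge e\}\pi_{e,t}\tau_{e,t}$. The additive parts drop out because $\sum_tr_e(t)=0$ and $\sum_en_er_e(t)=0$. The law of large numbers gives (4). With unit trends we also have $\sum_tt\,r_e(t)=0$, so cohort-specific linear trends drop out as well.

If the exposed residuals have one sign, (4) is a convex combination.

Suppose instead that both strict signs occur. The denominator of (4) is a nonzero linear form in $\pi$, so we can choose all $\pi_{e,t}\in(0,1)$ with a nonzero denominator. Some cell then has a negative normalized weight. Set $\tau=1$ in that cell and $\tau=0$ elsewhere.

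To realize these values, take $V_i$ uniform on $[0,1]$ and independent of $E_i$. Put $D^e_{i,t}=\mathbf 1\{t\ge e,\ V_i\le\pi_{e,t}\}$ and $Y_{i,t}(d)=d\,\tau_{E_i,t}$. Assumptions 1–5 hold and all CLATTs are nonnegative, but $\beta_h<0$. ∎

### B.2 Proof of Theorem 2 and equation (5)

Let $v_e(t)=\mathbf 1\{t<e\}/p_e$, which sums to one over $t$. The harmonic coding is $1/p_e-v_e(t)$. Hence $u_e(t)=1/T-v_e(t)$ and

$$r_e(t)=\omega^*_t-v_e(t).\tag{11}$$

For $t\ge e$ this equals $\omega_t^*$. The denominator of (4) is then $\Pr(D_{i,U}>D^\infty_{i,U})$. The numerator is the expectation of $Y_{i,U}(1)-Y_{i,U}(0)$ times the indicator of that event. Finally, $\omega^*_t>0$ exactly when a cohort with positive share is unexposed at $t$. This proves the theorem.

For (5), note that $\tilde H$ is orthogonal to additive arrays, so $\sum\tilde HR=\sum\tilde H(R-\hat R)$. At dates with no unexposed unit, $\tilde H=0$, and the fitted date effect can be set arbitrarily. On unexposed observations, the sample version of (11) is additive in unit and date. It is thus orthogonal there to the least squares residuals $R-\hat R$. Only the exposed terms remain. ∎

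### B.3 Preparation for the proofs of Theorems 3 and 5

We treat both specifications together. Let $f_t=1$ without trends and $f_t=(1,t)'$ with trends. Let $F$ have rows $f_t'$, so that $M$ projects onto the orthogonal complement of its columns. Put

$$G_p=\sum_{t\le p}f_tf_t',\qquad K_p(t,j)=f_t'G_p^{-1}f_j.$$

Each $G_{p_e}$ is invertible. Without trends $K_p=1/p$. With trends $K_p$ is the function in Section 7.2. In both cases $K_p(t,j)>0$ for $t,j\ge p$.

For $m\in\mathbb R^T$ supported on $\{\underline e,\dots,\bar e-1\}$, define

$$\xi_e=G_{p_e}^{-1}\sum_{j\ge e}f_jm_j,$$

$$h^m_e(t)=\mathbf 1\{t\ge e\}(m_t+f_t'\xi_e),\qquad v_e(t)=\mathbf 1\{t<e\}(m_t+f_t'\xi_e).$$

**Lemma 2.** The coding $h^m$ has residual $r_e=\omega-v_e$, where $\omega=\sum_ln_lv_l$. A normalized coding is uniformly causal if and only if it equals $\pm h^m$ for an $m$ such that $v_l(t)\ge0$ for all $l\in\mathcal E$ and $t\ge\underline e$.

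*Proof.* We have $F'v_e=\sum_{t<e}f_tm_t+G_{p_e}\xi_e=F'm$. Thus $m-v_e$ is orthogonal to the columns of $F$. Since $h^m_e=(m-v_e)+F\xi_e$, it follows that

$$Mh^m_e=m-v_e.\tag{12}$$

This gives the formula for $r_e$. Because $v_e(t)=0$ for $t\ge e$, Lemma 1 gives sufficiency.

For necessity, put positive shares only on two cohorts $k<l$. Then $r_k=n_l(u_k-u_l)$ and $r_l=-n_k(u_k-u_l)$. Both cohorts are exposed from $l$ on, so Lemma 1 forces

$$u_k(t)=u_l(t)\qquad(t\ge l).\tag{13}$$

Set $m_t=u_{\underline e}(t)\mathbf 1\{t\ge\underline e\}$. By (13), $u_e(t)=m_t$ for $t\ge e$. The normalization gives $m_t=0$ for $t\ge\bar e$.

Let $d=h_e-h^m_e$. This vector vanishes before $e$, and by (12) $Md$ vanishes from $e$ on. Hence $\|Md\|^2=\langle d,Md\rangle=0$. So $d$ lies in the column space of $F$ and vanishes on the first $p_e$ dates. Since $G_{p_e}$ is invertible, $d=0$. Thus $h=h^m$.

With only cohorts $\underline e$ and $l$ present, $r_{\underline e}(t)=n_lv_l(t)$ for $t\ge\underline e$. So each $v_l$ has one sign on these dates. In particular $v_{\bar e}=m$ does, and after changing the sign of $h$ we may assume $m\ge0$.

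Fix $l>\underline e$. If $m_j=0$ for all $j\ge l$, then $v_l=m\ge0$. Otherwise

$$v_l(p_l)=m_{p_l}+\sum_{j\ge l}K_{p_l}(p_l,j)m_j>0.$$

Since $p_l\ge\underline e$, the common sign of $v_l$ is nonnegative. Finally, $v_{\underline e}(t)=0$ for $t\ge\underline e$. ∎

### B.4 Proof of Theorem 3

With $K_p=1/p$, the coding $h^m$ is (6). The condition in Lemma 2 implies $m=v_{\bar e}\ge0$. Conversely, $m\ge0$ makes every $v_l$ nonnegative. The formula for $\omega_t$ is that of Lemma 2. ∎

### B.5 Proof of Theorem 4

Write $\gamma_x=g(x)-g(x-1)$, so that $\gamma_0=g(0)$.

**Part (i).** For adjacent cohorts,

$$u_k(t)-u_{k+1}(t)=\gamma_{t-k}-g(T-k)/T.$$

By (13), $\gamma_x=g(T-k)/T$ whenever $a<k<T$ and $1\le x\le T-k$. The choice $k=T-1$ gives $\gamma_1=g(1)/T$. The choice $k=T-2$ gives $\gamma_1=\gamma_2=g(2)/T$. Hence $g(2)=g(1)$, so $\gamma_2=\gamma_1=0$ and $g(1)=g(0)=0$. The choice $k=a+1$ gives $\gamma_x=\gamma_1=0$ for all $1\le x\le J$. Thus $g=0$.

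**Part (ii): reduction to pairs.** Under Assumption 6, (4) becomes

$$\beta_h=\frac{\sum_jW_j\alpha_j\delta_j}{\sum_jW_j\alpha_j},\qquad W_j=\sum_en_e\sum_{t\ge e+j}r_e(t).$$

Any $\alpha\ge0$ with sum at most one, and any $\delta$, can be realized. Draw a delay $j$ with probability $\alpha_j$, independently of $E_i$, and set $D^e_{i,t}=\mathbf 1\{t\ge e+j\}$ and $Y_{i,t}(d)=d\,\delta_j$. The remaining units are never treated and have outcome zero. As in Lemma 1, the coding has the required property if and only if $W_0,\dots,W_J$ have one sign at each $n$.

By (10), $W_j=\sum_{k<l}n_kn_lW^{kl}_j$. Put $b=l-k$ and $L=T-k+1$, so that $1\le b\le L\le T-a$. Then

$$W^{kl}_j=\sum_{x=j}^{\min(j+b,L)-1}\big(d(x)-\bar d\big),\tag{14}$$

where

$$d(x)=g(x)-g(x-b),\qquad \bar d=\frac1T\sum_{x=L-b}^{L-1}g(x).$$

Define

$$Q(b)=a-\frac{(b-1)(T-b)}{2T}.$$

**Sufficiency.** Let $T\le8a+2$. Then

$$(b-1)(T-b)\le\frac{T(T-2)+1}{4}\le 2aT+\frac14.$$

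The left side is an integer, so $Q(b)\ge0$ for every $b$.

For $g(x)=x+1+a$,

$$\bar d=\frac bT\Big(L+a-\frac{b-1}2\Big)\le b-\frac{b(b-1)}{2T}.$$

For $x\ge b$ we have $d(x)=b\ge\bar d$. On $\{0,\dots,b-1\}$, the function $d$ is increasing with mean $a+(b+1)/2$. This mean exceeds $\bar d$ by at least $Q(b)\ge0$. Hence $d-\bar d$ has a nonnegative sum over every terminal segment of $\{0,\dots,b-1\}$.

The range in (14) consists of such a segment, possibly empty, together with points $x\ge b$. So every $W_j^{kl}\ge0$.

**Necessity.** Suppose that $g\ne0$ has the property and that $T\ge8a+3$. For the pair $(a+1,a+2)$, (14) gives

$$W_j^{kl}=\gamma_j-g(J)/T,\qquad j=0,\dots,J.$$

These numbers have one sign and sum to $a\,g(J)/T$. If $g(J)=0$, they all vanish, and then $g=0$. So we may rescale to $g(J)=T$, and then every $\gamma_j\ge1$. It follows that $\epsilon(x)=g(x)-x-1$ is nondecreasing on $\{0,\dots,J\}$, with $\epsilon(J)=a$.

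Now take $k=a+1$ and $b=\lceil T/2\rceil$, which satisfies $2\le b\le T-a$. Let $\epsilon_1$ and $\epsilon_2$ be the means of $\epsilon$ over the first $b$ and last $b$ points of $\{0,\dots,J\}$. Then $\epsilon_1\le\epsilon_2\le a$, and

$$\bar d=\frac bT\Big(T-a-\frac{b-1}2+\epsilon_2\Big)<b.$$

Since $d(J)$ is a sum of $b$ increments $\gamma_j$, we get $W_J^{kl}=d(J)-\bar d>0$. On the other hand,

$$\frac{W_0^{kl}}b=\frac{b+1}2+\epsilon_1-\bar d\le\frac{b+1}2+\Big(1-\frac bT\Big)a-\frac bT\Big(T-a-\frac{b-1}2\Big)=Q(b).$$

For this $b$ we have $(b-1)(T-b)\ge T(T-2)/4$, so $Q(b)\le a-(T-2)/8<0$. Both signs occur in this two-cohort design, which is a contradiction. ∎

The remarks after Theorem 4 also follow from (14). For the dummy and the pair $(a+1,a+2)$, we have $W_0^{kl}=1-1/T$ and $W_1^{kl}=-1/T$. For years of exposure and the pair $(a+1,a+3)$, we have $W^{kl}_J=(2a+1)/T$ and $W^{kl}_0=(4a+2-T)/T$.

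## Appendix C. Proofs for Section 5

### C.1 Proof of Proposition 1

Put $v_{i,t}=(1-Z_{i,t})/p_i$. Then $H_{i,t}=1/p_i-v_{i,t}$ and $\sum_tv_{i,t}=1$. Removing the unit mean gives $1/T-v_{i,t}$. Removing the date mean then gives $N^{-1}\sum_jv_{j,t}-v_{i,t}$. The last term is zero when $Z_{i,t}=1$. ∎

### C.2 Proof of Proposition 2

We use the Helmert vectors

$$\psi_t(s)=\mathbf 1\{s=t\}-\frac{\mathbf 1\{s<t\}}{t-1}.$$

For $t=2,\dots,T_i$ they form an orthogonal basis of the mean-zero vectors in $\mathbb R^{T_i}$, with $\|\psi_t\|^2=t/(t-1)$.

For instrument (2), $\langle\psi_t,H_i\rangle=Z_{i,t}/(t-1)$. Unit effects do not enter these coordinates. Date effects add to coordinate $t$ a free constant $\langle\psi_t,\lambda\rangle$, common to all units observed at $t$. Least squares therefore centers each coordinate among those units, which gives

$$\tilde H_i=\sum_{t=2}^{T_i}\frac{Z_{i,t}-(1-q_t)}{t}\,\psi_t.$$

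If $Z_{i,s}=1$, then $Z_{i,t}=1$ for $t\ge s$, and so

$$\tilde H_{i,s}=\frac{q_s}s-\sum_{t=s+1}^{T_i}\frac{q_t}{t(t-1)}\ge\frac{q_s}s-q_s\Big(\frac1s-\frac1{T_i}\Big)=\frac{q_s}{T_i}.\qquad∎$$

## Appendix D. Proof of Theorem 5

### D.1 Part (i)

We first show that for $a<t\le p<j$,

$$K_p(t,j)\ge-B_{tj},\quad\text{with equality if }p=3t-1.\tag{15}$$

The equality follows by substitution. For the inequality, the Sherman–Morrison formula gives

$$K_p(t,j)-K_{p+1}(t,j)=\frac{K_p(t,p+1)\,K_p(p+1,j)}{1+K_p(p+1,p+1)},$$

and direct calculation gives

$$K_p(t,p+1)=\frac{2(3t-p-2)}{p(p-1)}.$$

The other factors are positive. So the step from $p$ to $p+1$ lowers $K_p(t,j)$ if $p<3t-2$, leaves it unchanged if $p=3t-2$, and raises it if $p>3t-2$.

If $j\ge3t$, the minimum over $t\le p<j$ is attained at $p=3t-1$ and equals $-B_{tj}$. If $j<3t$, the minimum is attained at $p=j-1$ and equals

$$\frac{2(3t-j-1)}{(j-1)(j-2)}\ge0=-B_{tj}.$$

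This proves (15).

By Lemma 2, it remains to show that (8) is equivalent to $v_l(t)\ge0$ for all $l$ and all $t>a$.

Assume (8). Downward induction on $t$ gives $m\ge0$. For $a<t<l$, (15) then yields

$$v_l(t)=m_t+\sum_{j\ge l}K_{p_l}(t,j)m_j\ge m_t-\sum_jB_{tj}m_j\ge0.$$

Conversely, if $3t\le T$, then (8) at $t$ is the inequality $v_{3t}(t)\ge0$. If $3t>T$, it is the inequality $v_{T+1}(t)=m_t\ge0$.

The claims about $\omega$ follow from Lemma 2, because $v_{T+1}=m$ and $v_{a+1}(t)=0$ for $t>a$.

### D.2 Part (ii)

Let $k=(T-3t+1)_+$. Then

$$\sum_jB_{tj}=\frac{k(k+1)}{(3t-2)(3t-1)}.$$

This is at most one exactly when $k\le3t-2$, that is, when $T\le6t-3$. The strongest of these conditions is at $t=a+1$, where it reads $T\le6a+3$.

Since $\sum_{j=p+1}^T(2j-p-1)=T(T-p)$, substituting $m_t=1/T$ in part (i) gives (9).

### D.3 Part (iii): the exact maximum

We first show that $\omega$ itself satisfies (8). Fix $l$, and apply the construction of B.3 to $m'_t=v_l(t)\mathbf 1\{t>a\}$. Call the resulting vectors $v'_e$.

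If $e\ge l$, then $v'_e=m'$. If $e<l$, the identity $F'v_l=F'm$ gives

$$\sum_{j\ge e}f_jv_l(j)=F'm-\sum_{j<e}f_j(m_j+f_j'\xi_l)=G_{p_e}(\xi_e-\xi_l).$$

Hence, for $a<t<e$,

$$v'_e(t)=v_l(t)+f_t'(\xi_e-\xi_l)=v_e(t).$$

All $v'_e$ are therefore nonnegative after date $a$, so $m'$ satisfies (8) by D.1. Averaging over $l$ shows that $\omega$ satisfies (8).

Multiply the inequality for $\omega_t$ by $S_t$ and sum over $a<t<x$. By (7), the coefficient of $\omega_j$ is one for $j<x$. For $j\ge x$, it is

$$-\sum_{a<t<x}S_tB_{tj}\le-(S_x-1),$$

because $B_{tj}$ is nondecreasing in $j$. Thus

$$\sum_{a<t<x}\omega_t\ge(S_x-1)\sum_{t\ge x}\omega_t,$$

which is the upper bound $1/S_x$.

For equality, take $m=(I-B)^{-1}\mathbf 1_{\{x\}}$. The inverse exists because $B$ is strictly upper triangular. This $m$ satisfies (8), has $m_x=1$, and vanishes after $x$. By (7),

$$\sum_tm_t=\sum_tS_t\,[(I-B)m]_t=S_x.$$

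With only cohorts $a+1$ and $T+1$ present, $\omega$ is proportional to $m$ after date $a$, so the ratio equals $1/S_x$.

### D.4 Part (iii): the exponent

The function $\theta(\theta-1)3^{\theta+1}$ increases from $0$ to $54$ on $[1,2]$, so the root is unique. By its definition,

$$\int_0^{j/3}t^\theta\,\frac{2(j-3t)}{9t^2}\,dt=\frac{2j^\theta}{\theta(\theta-1)3^{\theta+1}}=j^\theta.\tag{16}$$

All constants below are absolute. For $a<t\le j/3$,

$$B_{tj}=\frac{2(j-3t)}{9t^2}+O(j/t^3).$$

After multiplication by $t^\theta$, these errors sum to $O(ja^{\theta-2})$.

The function $t^{\theta-2}(j-3t)_+$ is nonincreasing on $(0,\infty)$. Its sum over integers $t>a$ therefore differs from its integral over $(0,\infty)$ by at most $j(a+1)^{\theta-1}/(\theta-1)$. Combining these facts with (16) gives

$$\Big|\sum_{t>a}(t/j)^\theta B_{tj}-1\Big|\le C_0\,(a/j)^{\theta-1}\qquad(j>a).\tag{17}$$

Put $A_j=S_j(a/j)^\theta$. Recursion (7) becomes

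$$A_j=(a/j)^\theta+\sum_{a<t\le j/3}(t/j)^\theta B_{tj}A_t.$$

For $k\ge1$, let $\overline A_k$ and $\underline A_k$ be the maximum and minimum of $A_j$ over $a<j\le3^ka$. Let $\epsilon_k=C_03^{-k(\theta-1)}$. If $3^ka<j\le3^{k+1}a$, the recursion involves only $t\le3^ka$. Its coefficients are nonnegative, and by (17) their sum is within $\epsilon_k$ of one. Therefore

$$\overline A_{k+1}\le3^{-k\theta}+(1+\epsilon_k)\overline A_k,\qquad \underline A_{k+1}\ge(1-\epsilon_k)\underline A_k.$$

We have $\overline A_1\le1$, because $S_j=1$ for $j\le3a$. Both $3^{-k\theta}$ and $\epsilon_k$ are summable, so $\overline A_k$ is bounded by an absolute constant.

For the lower bound, choose $k_0\ge1$ with $\epsilon_{k_0}\le1/2$. Since $S_j\ge1$, we have $\underline A_{k_0}\ge3^{-k_0\theta}$. Hence, for all $j>a$,

$$A_j\ge3^{-k_0\theta}\prod_{k\ge k_0}(1-\epsilon_k)>0.$$

Thus $S_x(a/x)^\theta$ lies between two positive absolute constants. ∎
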